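\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\LARGE{A Data-Rate Theorem for Noninvasive Event-Triggered Synchronization of Linear Multi-agent Systems with Communication Delays}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Event-triggered protocols are intended to synchronize a group of agents with little communication, which raises the question of how little is enough. This paper answers it for identical linear agents with stabilizable sampled dynamics. The agents measure their own states on a common clock and broadcast finite, time-stamped packets over a known, fixed, strongly connected graph with bounded time-varying delays. Protocols are deterministic and noninvasive: no input is applied when all agents have the same initial state and the same disturbance. Let $\Lambda$ be the sum of the positive real parts of the eigenvalues of one agent, expressed in bits per unit time. Let $C$ be the smallest total rate, timing information included, of the agents that are heard across a cut of the graph in either direction. The disagreement cannot be kept uniformly bounded if $C<\Lambda$. If $C>\Lambda$ and every agent has a positive rate, it can be kept bounded for any given bounds on the delays, the initial disagreement, and the differences between disturbances. When the disturbances are known to be equal, it converges to zero exponentially. In that case, for $\Lambda>0$, an initial disagreement $\delta$ can be held to a peak of order $\delta^\theta$ for every positive $\theta<1-\Lambda/C$ and for no $\theta>1-\Lambda/C$. In particular, any rate above $\Lambda/2$ per agent suffices on every such graph, although keeping an accurate model of an agent from its broadcasts requires rate $\Lambda$.
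\end{abstract}

\section{Introduction} \label{sec:one}

Synchronization of identical dynamical systems is one of the basic tasks of cooperative control. When the systems are unstable, small differences between their states grow exponentially, and the agents have to communicate in order to notice and remove them. On a digital network it is then important to know how much communication the task demands.

Event-triggered broadcasting reduces the number of transmissions by letting each agent decide when to send \cite{Dimarogonas12}, \cite{Seyboth13}. In periodic event-triggered control these decisions are made only at sampling instants \cite{Heemels13}. Garcia, Cao, and Casbeer treated agents with general, possibly unstable, linear dynamics by giving each agent decoupled models of its neighbors \cite{Garcia14}. In \cite{Garcia15}, the starting point of the present work, they added sampled sensing, sampled actuation, and time-stamped delayed packets. They gave sufficient conditions for bounded disagreement on undirected graphs, with real-valued packets and sufficiently small delays. Such conditions do not say how far a design is from the best possible one. The survey \cite{Nowzari19} lists the characterization of average communication rates among the needs of the area.

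For a single plant the limit is known. By the data-rate theorem, stabilization over a digital channel requires a rate of at least the entropy $\Lambda$ of the plant, and any larger rate suffices \cite{Tatikonda04}, \cite{Nair04}. Versions that account for the information carried by event times appear in \cite{Pearson17} and \cite{Khojasteh20}. For multi-agent systems, finite rates that suffice for consensus were obtained for integrators in \cite{Li11}, for general linear agents in \cite{You11} and \cite{Meng15}, and for high-order oscillators in \cite{Qiu16}. A lower bound analogous to the single-plant theorem is asked for in \cite{Meng15}, and the exponentially unstable case is left open in \cite{Qiu16}. Kawan and Delvenne \cite{Kawan14} describe sets of admissible rates, including for the synchronization of chaotic systems, in an architecture where each subsystem is served by its own coder and channel instead of exchanging messages over a graph.

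A rate limit for synchronization needs a condition that separates it from stabilization. Agents that measure their own states could otherwise drive themselves to the origin in silence. We use the characteristic property of diffusive coupling: it is \textit{noninvasive}, meaning that it does not act on agents that already move together. Every free motion of one agent is then a possible synchronous motion of the group. We do not prescribe the common trajectory, and in particular it need not be the average one.

The present paper finds the rate threshold for deterministic noninvasive protocols. The sampling, broadcasting, and time-stamping arrangement is that of \cite{Garcia15}, with finite packets, stabilizable sampled dynamics, and a known strongly connected graph. For each division of the agents into two groups, add the rates of all agents that are heard by the other group, and let $C$ be the smallest of these sums. The results are the following.
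\begin{enumerate}
\item Necessity. No such protocol keeps the disagreement uniformly bounded if $C<\Lambda$, whatever its triggering rule, encoder, and control law. This remains true if synchronized agents may receive inputs that are small compared with the disturbances.
\item Sufficiency. If $C>\Lambda$ and all rates are positive, bounded disagreement is achieved for any given bounds on the delays, the initial disagreement, and the disturbance mismatch. The common part of the states and disturbances may be unbounded. If the mismatch bound is zero, synchronization is exponential.
\item Transients. If the mismatch bound is zero and $0<\Lambda<C$, the supremum of the exponents $\theta$ for which an initial disagreement $\delta$ can be held to a peak $O(\delta^\theta)$ is exactly $1-\Lambda/C$.
\end{enumerate}
The threshold is lower than the single-plant theorem suggests, because the two directions of a cut add. On a directed ring of any length, each agent needs to receive only slightly more than $\Lambda/2$ bits per unit time in total. This is too little to track another agent. The agents instead test whether they still agree, and they repair a disagreement using a number of bits that does not depend on the precision of the test.

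Testing equality on a graph has been studied in communication complexity, for point-to-point links in \cite{Liang11}, \cite{Alon17} and for local broadcasts in \cite{Khan21}, \cite{Esperet25}. Alon, Efremenko, and Sudakov \cite{Alon17} used sets of the kind introduced by Behrend \cite{Behrend46} to meet the cut bound on Hamiltonian graphs. The test used here works on all graphs. It comes from a construction that Vrana and Christandl \cite{Vrana17} devised for entanglement distillation, and no novelty is claimed for that construction. The contribution of this paper is to show that such tests govern the synchronization of unstable systems, and to obtain from them the threshold and the exponent above.

Section~\ref{sec:two} introduces the notation and the problem, and Section~\ref{sec:three} states the agreement test. The necessary conditions are proved in Section~\ref{sec:four}. Section~\ref{sec:five} constructs a protocol that meets them. An example is given in Section~\ref{sec:six}, and conclusions are drawn in Section~\ref{sec:seven}.

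\section{Preliminaries} \label{sec:two}
\subsection{Graph Theory}
Let $\mathcal{G}=\{\mathcal{V},\mathcal{E}\}$ be a directed graph with $\mathcal{V}=\{1,\ldots,N\}$ and $N\geq2$. An edge $(j,i)\in\mathcal{E}$ means that agent $i$ hears the broadcasts of agent $j$. Throughout the paper $\mathcal{G}$ is strongly connected, which includes connected undirected graphs. The \textit{audience} of $j$ is $\mathcal{H}_j=\{j\}\cup\{i:(j,i)\in\mathcal{E}\}$. A \textit{cut} is a nonempty proper subset $U$ of $\mathcal{V}$, and its \textit{boundary} is
\begin{align}
\partial U=\{j\in\mathcal{V}:\ \mathcal{H}_j \text{ meets both } U \text{ and } \mathcal{V}\setminus U\}.
\end{align}
The boundary contains agents on both sides of the cut.

\begin{lemma} \label{lm:cuts}
Let $\beta=\min_U|\partial U|$. Then $\beta\geq2$. If $\mathcal{G}$ is undirected, with vertex connectivity $\kappa$ and minimum degree $d_{\min}$, then $\kappa+1\leq\beta\leq d_{\min}+1$.
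\end{lemma}

The proof is in the Appendix.

\subsection{Problem Statement}
Let $h>0$ be the sampling period and $t_\mu=\mu h$. The agents obey
\begin{align}
\dot{x}_i(t)=Ax_i(t)+Bu_i(t_\mu)+w_i(t),\quad t\in[t_\mu,t_{\mu+1}), \label{eq:agents}
\end{align}
where $x_i\in\mathbb{R}^n$ and the unknown disturbances $w_i$ are measurable and locally bounded. Write $G=e^{Ah}$ and $E=\int_0^he^{As}B\,ds$.

Coordinates are chosen so that $A=\mathrm{diag}(A_0,A_1,\ldots,A_L)$. The block $A_0$ is Hurwitz and may be absent. For $\ell\geq1$, the block $A_\ell$ has size $n_\ell$ and all its eigenvalues have real part $a_\ell$, where $a_1>\cdots>a_L\geq0$. The corresponding part of a vector $x$ is written $x^\ell$. We use the maximum norm and its induced matrix norm, and $\log$ denotes the base-two logarithm. There is a constant $c_0$ such that
\begin{align}
\|e^{A_\ell t}\|\leq c_0(1+|t|)^ne^{a_\ell t},\quad t\in\mathbb{R},\ \ell=1,\ldots,L. \label{eq:growth}
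\end{align}
The entropy of one agent is
\begin{align}
\Lambda=\frac{1}{\ln2}\sum_{\ell=1}^Ln_\ell a_\ell .
\end{align}

At each sampling instant, agent $j$ either remains silent or triggers an event and broadcasts a packet of $m_j\geq0$ bits. The packet reaches each other member of $\mathcal{H}_j$ after a delay of between $1$ and $p$ sampling periods. Delays may vary with the packet and the receiver. As in \cite{Garcia15}, the receiver learns the sender and the sending instant.

A \textit{protocol} specifies the input, the triggering decision, and the packet of every agent at $t_\mu$. These are arbitrary deterministic functions of $\mu$, of the agent's own samples up to $t_\mu$, and of the packets delivered to it by $t_\mu$. The functions may be designed using the graph and all the parameters of the problem.

Fix $r>0$ and $\bar w\geq0$. A run is \textit{admissible} if
\begin{align}
\delta:=\max_{i,j}\|x_i(0)-x_j(0)\|\leq r,\qquad \sup_{t\geq 0}\max_{i,j}\|w_i(t)-w_j(t)\|\leq\bar w. \label{eq:adm}
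\end{align}
It is \textit{synchronous} if $\delta=0$ and $w_1=\cdots=w_N$. The synchronization problem consists of two requirements.
\begin{itemize}
\item[(P1)] \textit{Bounded disagreement.} There is $b<\infty$ such that $\|x_i(t)-x_j(t)\|\leq b$ for all $i,j,t$ in every admissible run.
\item[(P2)] \textit{Noninvasiveness.} All inputs are zero in every synchronous run.
\end{itemize}
Requirement (P2) holds for diffusive coupling. It also holds for delay-free protocols that feed back differences of estimates produced by identical encoders.

Each agent has an event budget $\gamma_j\in(0,1]$. A protocol \textit{respects the budgets} if there is a constant $\bar n$ such that, in every admissible run and for every $K$, agent $j$ triggers at most $\gamma_jK+\bar n$ events in the first $K$ sampling instants. The \textit{rate} of agent $j$ is
\begin{align}
R_j=\frac1h\max_{0\leq\gamma\leq\gamma_j}\big(H_2(\gamma)+\gamma m_j\big)>0, \label{eq:rate}
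\end{align}
where $H_2$ is the binary entropy function. The two terms account for timing and payload; compare \cite{Pearson17}. Indeed, there are $\binom Kk2^{km_j}$ strings of silences and packets of length $K$ with $k$ events, and $2^{KH_2(k/K)}/(K+1)\leq\binom Kk\leq2^{KH_2(k/K)}$. Hence, for any fixed real $\bar n$ and with $T=Kh$,
\begin{align}
\#\{\text{strings of length $K$ with at most $\gamma_jK+\bar n$ events}\}=2^{R_jT+o(T)}. \label{eq:count}
\end{align}
The \textit{cut rate} of the network is
\begin{align}
C=\min_U\sum_{j\in\partial U}R_j. \label{eq:C}
\end{align}

\section{Testing Agreement with Short Broadcasts} \label{sec:three}

We first consider a static problem. Each agent $i$ holds an element $q_i$ of a set of size $S$. Agent $j$ broadcasts a label $\phi_j(q_j)$, and each $i\in\mathcal{H}_j$ compares it with $\phi_j(q_i)$. All comparisons succeed if the $q_i$ are equal. The next lemma gives short labels for which the converse also holds.

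\begin{lemma} \label{lm:test}
Let $\eta>0$. For every sufficiently large $S$ there are maps $\phi_1,\ldots,\phi_N$ on $\{1,\ldots,S\}$ such that $\phi_j$ takes at most $S^{R_j/C+\eta}$ values and
\begin{align}
\phi_j(q_i)=\phi_j(q_j)\ \text{ for all } j\in\mathcal{V},\ i\in\mathcal{H}_j\quad\Longrightarrow\quad q_1=\cdots=q_N. \label{eq:test}
\end{align}
\end{lemma}

The proof is in the Appendix. It combines the construction of \cite{Vrana17} with a pigeonhole step in the style of \cite{Behrend46}. A general form of that step for tensors appears in \cite{Alman18}.

The idea can be seen on a directed ring of three agents. Represent each possible value by a triple of integer vectors $(z_1,z_2,z_3)$, choosing triples that all have the same sum $g$ and the same inner products $z_e^Tz_f$. Agent $j$ broadcasts the $j$th vector of its triple. If all comparisons succeed, then any two of the broadcast vectors belong to the triple of a single agent. Each term in the expansion of the squared Euclidean length of $z_1+z_2+z_3-g$ therefore has its prescribed value, and this length is zero. Since two vectors and the sum determine the third vector, all agents hold the same triple. In high dimension, fixing the inner products costs a negligible fraction of the bits, so each agent sends about half of the bits needed to describe its value.

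\section{Data Rates Necessary for Synchronization} \label{sec:four}

In this section (P2) is replaced by a weaker requirement, so that the lower bound does not depend on inputs being exactly zero when $\bar w>0$.
\begin{itemize}
\item[(P2$'$)] In every synchronous run, $\|Bu_i(t_\mu)\|\leq\bar w/2$ for all $i$ and $\mu$.
\end{itemize}

\begin{theorem} \label{th:nec}
Let $\Lambda>0$, and suppose that a protocol respects the budgets and satisfies (P1) and (P2$'$). Then
\begin{align}
C\geq\Lambda. \label{eq:nec}
\end{align}
Suppose in addition that $\bar w=0$ and that, for some $c,\theta>0$, every admissible run satisfies $\|x_i(t)-x_j(t)\|\leq c\delta^\theta$ for all $i,j,t$. Then
\begin{align}
\theta\leq1-\Lambda/C. \label{eq:necexp}
\end{align}
\end{theorem}

\textit{Proof}. We use the cut-and-paste argument of communication complexity \cite{Kushilevitz97}, followed by a volume estimate. Let all delays equal one sampling period. Fix a cut $U$ attaining \eqref{eq:C} and a horizon $T=Kh$. The \textit{record} of a run is the list of strings emitted by the agents of $\partial U$ at $t_0,\ldots,t_{K-1}$. By \eqref{eq:count}, admissible runs produce at most $2^{CT+o(T)}$ records.

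Suppose that two runs have the same record. Form a spliced run in which the agents of $U$ take their initial states and disturbances from the first run, and the other agents take theirs from the second. Up to time $T$, every agent then behaves as in the run from which its data were taken. This follows by induction over the sampling instants. Packets from an agent's own side are unchanged by the induction hypothesis. Packets from the other side come from $\partial U$, and these are the same in the two runs.

Let $L'$ be the number of blocks with $a_\ell>0$. Let $\mathcal{X}$ be the subspace formed by these blocks and $\nu$ its dimension. The restriction of $e^{AT}$ to $\mathcal{X}$ has determinant $2^{\Lambda T}$. Fix a cube $\mathcal{K}\subset\mathcal{X}$ of side $r$.

For $\xi\in\mathcal{K}$, consider the synchronous run in which all agents start at $\xi$ and the common disturbance is
\begin{align}
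w(t)=-Bu_1(t_\mu),\quad t\in[t_\mu,t_{\mu+1}). \label{eq:cancel}
\end{align}
This defines $w$ recursively, since $u_1(t_\mu)$ depends only on the disturbance before $t_\mu$. In this run $x_1(t)=e^{At}\xi$. By (P1) every agent is within $b$ of $e^{At}\xi$, and by (P2$'$) we have $\|w(t)\|\leq\bar w/2$.

Partition $\mathcal{K}$ into classes according to the records of these runs. If $\xi$ and $\xi'$ belong to the same class, their spliced run satisfies \eqref{eq:adm}. Applying (P1) to two agents on opposite sides of the cut gives
\begin{align}
\|e^{AT}(\xi-\xi')\|\leq3b.
\end{align}
Each class is thus contained in a set of $\nu$-dimensional volume $(6b)^\nu2^{-\Lambda T}$. The classes cover $\mathcal{K}$, so
\begin{align}
r^\nu\leq(6b)^\nu\,2^{(C-\Lambda)T+o(T)}.
\end{align}
Letting $T\rightarrow\infty$ proves \eqref{eq:nec}.

We turn to \eqref{eq:necexp}. It is enough to treat $\theta<1$. Indeed, since $\delta\leq r$, a bound with $\theta\geq1$ implies a bound with every exponent in $(0,1)$, and exponents close to one violate \eqref{eq:necexp}.

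When $\bar w=0$, all agents follow $e^{At}\xi$ in the runs just constructed. The spliced run has $\delta=\|\xi-\xi'\|$. Therefore every difference $v$ of two points in a class satisfies
\begin{align}
\|e^{AT}v\|\leq c\|v\|^\theta. \label{eq:diff}
\end{align}
The same is true for the closure $\mathcal{S}$ of the class. Suppose that such a difference has $v^{\ell+1}=\cdots=v^{L'}=0$. Applying \eqref{eq:growth} at time $-T$ gives $\|v\|\leq c_0(1+T)^ne^{-a_\ell T}\|e^{AT}v\|$. Together with \eqref{eq:diff}, this yields
\begin{align}
\|v\|\leq\rho_\ell:=\big(cc_0(1+T)^ne^{-a_\ell T}\big)^{1/(1-\theta)}.
\end{align}
Thus, once blocks $\ell+1,\ldots,L'$ of a point of $\mathcal{S}$ are fixed, block $\ell$ is confined to a cube of side $\rho_\ell$, whatever the values of blocks $1,\ldots,\ell-1$. Integrating over block $1$, then over block $2$, and so on, we obtain
\begin{align}
\mathrm{vol}(\mathcal{S})\leq\prod_{\ell=1}^{L'}\rho_\ell^{n_\ell}=2^{-\Lambda T/(1-\theta)+o(T)}.
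\end{align}
At most $2^{CT+o(T)}$ such sets cover $\mathcal{K}$. Hence $C\geq\Lambda/(1-\theta)$, which is \eqref{eq:necexp}. $\bullet$

\textit{Remark}. The proof uses only constant delays, initial states in one cube, and disturbances bounded by $\bar w/2$. It therefore covers protocols designed for bounded sets of initial states. It is also unchanged if inputs may use packets sent at the same instant. Determinism is used in the splicing step, and nothing is claimed about randomized protocols.

\textit{Remark}. Suppose that (P2) holds and that a model of $x_j$ with uniformly bounded error is computed from the broadcasts of agent $j$. In the undisturbed synchronous runs, $e^{AT}\mathcal{K}$ is then covered by $2^{R_jT+o(T)}$ balls of fixed radius, so $R_j\geq\Lambda$. Designs in which the agents keep such models of all their neighbors need rate $\Lambda$ from every agent. The next section shows that synchronization needs less.

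\section{Periodic Event-Triggered Synchronization With Communication Delays} \label{sec:five}

\begin{theorem} \label{th:suf}
Assume that $(G,E)$ is stabilizable and that $C>\Lambda$, and let $0<\theta<1-\Lambda/C$. For every delay bound $p$, every $r>0$, and every $\bar w\geq0$, there is a protocol that respects the budgets, satisfies (P2), and in every admissible run gives
\begin{align}
\|x_i(t)-x_j(t)\|+\|u_i(t_\mu)\|\leq c\Big(r^{1-\theta}(\delta+\bar w)^\theta e^{-\alpha t}+\bar w\Big) \label{eq:main}
\end{align}
for all $i,j,\mu$ and $t\in[t_\mu,t_{\mu+1})$. The constants $c,\alpha>0$ do not depend on $r$, $\bar w$, or the run. In particular (P1) holds. If $\bar w=0$, the agents synchronize exponentially and the peak disagreement is at most $cr^{1-\theta}\delta^\theta$.
\end{theorem}

\textit{Proof}. Time is divided into frames $[\tau_k,\tau_{k+1})$, where $\tau_k=kT$ and $T=Kh$. In each frame the agents test whether they lie in the same cell of a fine grid. If they do not, they correct toward a common point of a coarse grid.

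\textit{1) Parameters.} Choose $\varepsilon>0$ so small that, with $\sigma_\ell=(\theta a_\ell+\varepsilon)/(1-\theta)$,
\begin{align}
\Lambda':=\frac1{\ln2}\sum_{\ell=1}^Ln_\ell(a_\ell+\sigma_\ell)=\frac{1}{(1-\theta)\ln2}\sum_{\ell=1}^Ln_\ell(a_\ell+\varepsilon)<C.
\end{align}
This is possible because $\Lambda/(1-\theta)<C$. Next choose $\eta>0$ such that
\begin{align}
(R_j/C+\eta)\Lambda'<R_j,\quad j=1,\ldots,N. \label{eq:slack}
\end{align}
The frame length will be fixed in Step 4. For $\ell=1,\ldots,L$ define
\begin{align}
g_\ell&=\max_{0\leq t\leq T}\|e^{A_\ell t}\|, & Q_\ell&=\big\lceil16g_\ell e^{\sigma_\ell T}\big\rceil, \nonumber\\
M_k^\ell&=8re^{-\sigma_\ell\tau_k}+16Tg_\ell\bar w, & \Delta_k^\ell&=M_k^\ell/Q_\ell. \label{eq:grids}
\end{align}
The numbers $M_k^\ell$ and $\Delta_k^\ell$ are the spacings of the coarse and fine grids.

\textit{2) Local controller.} Choose $F$ such that $G+EF$ is Schur. Agent $i$ keeps a variable $e_i$, with $e_i(0)=0$, and applies
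\begin{align}
u_i(t_\mu)=-Fe_i(t_\mu),\qquad \dot e_i(t)=Ae_i(t)-Bu_i(t_\mu). \label{eq:control}
\end{align}
At the ends of frames, $e_i$ may also receive the jumps specified in Step 3. Values at $\tau_k$ are taken after any jump. Only the samples of $e_i$ have to be computed, and apart from jumps they satisfy $e_i(t_{\mu+1})=(G+EF)e_i(t_\mu)$.

The variable $y_i=x_i+e_i$ is known to agent $i$ at the sampling instants. Between jumps it has the decoupled dynamics
\begin{align}
\dot y_i=Ay_i+w_i,\qquad y_i(0)=x_i(0). \label{eq:y}
\end{align}

\textit{3) Operations in frame $k$.} We use the following fact about grids. For a vector $y$ and a spacing $\Delta$, there is an offset $o$ with entries in $\{0,\frac12\}$ such that every entry of $y/\Delta+o$ has fractional part in $[\frac14,\frac34]$. With floors taken entrywise,
\begin{align}
\|y'-y\|<\Delta/4\quad\Longrightarrow\quad\lfloor y'/\Delta+o\rfloor=\lfloor y/\Delta+o\rfloor. \label{eq:offset}
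\end{align}

The operations below are carried out for each block $\ell\geq1$. We omit $\ell$ from the notation for grids, offsets, and labels.
\begin{itemize}
\item[(a)] Agent $1$ chooses offsets $o$ and $o'$ for the vector $y_1^\ell(\tau_k)$ and the spacings $\Delta_k$ and $M_k$, respectively. These $2n_\ell$ bits are passed to all agents.
\item[(b)] Each agent computes
\begin{align}
q_i=\big\lfloor y_i^\ell(\tau_k)/\Delta_k+o\big\rfloor,\qquad
\zeta_i=M_k\Big(\big\lfloor y_i^\ell(\tau_k)/M_k+o'\big\rfloor-o'\Big).
\end{align}
Let $\bar q_i$ be the entrywise residue of $q_i$ modulo $Q_\ell$. Agent $j$ broadcasts $\phi_j(\bar q_j)$, using the maps of Lemma~\ref{lm:test} with $S=Q_\ell^{n_\ell}$.
\item[(c)] Agent $i$ raises an alarm for block $\ell$ if it receives from some $j$ a label different from $\phi_j(\bar q_i)$. The alarm is passed to all agents.
\item[(d)] If there was an alarm for block $\ell$, then at time $\tau_{k+1}$ every agent adds
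\begin{align}
e^{A_\ell T}\big(\zeta_i-y_i^\ell(\tau_k)\big) \label{eq:jump}
\end{align}
to $e_i^\ell$, and hence to $y_i^\ell$. Otherwise this block has no jump.
\end{itemize}
Reducing nearby values modulo a fixed range, as in (b), is a familiar way to compress with side information; see \cite{Lu20} for its use in decentralized learning.

\textit{4) The operations fit in a frame.} The logical OR of one bit per agent can be made known to everyone by a flood of $N-1$ rounds, each lasting $p$ sampling periods. An agent triggers an event at the start of a round if its bit is one or if it has received a packet of this flood. Strong connectivity ensures that everyone knows the OR after the last round.

Operations (a) and (c), for all blocks together, need at most $3n$ floods. We place those for (a) at the beginning of the frame and those for (c) at the end. Between them, each agent emits one string that encodes all its labels, and then waits $p$ periods for delivery. The time stamps allow the receivers to reconstruct this string.

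The floods and the wait use a number of instants and events that is bounded independently of $K$. By \eqref{eq:count}, agent $j$ can therefore choose among $2^{R_jT+o(T)}$ strings while triggering at most $\gamma_jK$ events in the whole frame. As $T\rightarrow\infty$ every $Q_\ell$ tends to infinity, so Lemma~\ref{lm:test} applies. By \eqref{eq:growth}, the logarithm of the number of label combinations of agent $j$ is at most
\begin{align}
(R_j/C+\eta)\sum_{\ell=1}^Ln_\ell\log Q_\ell\leq(R_j/C+\eta)\Lambda'T+O(\log T).
\end{align}
In view of \eqref{eq:slack}, there are enough strings when $K$ is large. Fix such a $K$. It does not depend on $r$ or $\bar w$, and the budgets are respected with $\bar n=K$.

\textit{5) The coarse grid dominates the disagreement.} Fix $\ell\geq1$ and put
\[
D_k=\max_{i,j}\|y_i^\ell(\tau_k)-y_j^\ell(\tau_k)\|.
\]
We prove by induction that
\begin{align}
D_k\leq M_k/8. \label{eq:inv}
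\end{align}
For $k=0$ this follows from $\delta\leq r$. Assume \eqref{eq:inv} for some $k$. By \eqref{eq:offset}, all the points $\zeta_i$ are equal. Moreover, since $Q_\ell\geq16$,
\begin{align}
\|q_i-q_j\|\leq D_k/\Delta_k+1\leq Q_\ell/8+1<Q_\ell.
\end{align}
Equal residues therefore imply equal indices. By Lemma~\ref{lm:test}, there is an alarm if and only if the $q_i$ are not all equal.

If there is no alarm, all agents lie in the same fine cell and $D_k\leq\Delta_k$. Equation \eqref{eq:y} then gives $D_{k+1}\leq g_\ell\Delta_k+Tg_\ell\bar w$. If there is an alarm, \eqref{eq:y} and \eqref{eq:jump} give
\begin{align}
y_i^\ell(\tau_{k+1})=e^{A_\ell T}\zeta_1+\int_{\tau_k}^{\tau_{k+1}}e^{A_\ell(\tau_{k+1}-s)}w_i^\ell(s)\,ds, \label{eq:reset}
\end{align}
so $D_{k+1}\leq Tg_\ell\bar w$. From \eqref{eq:grids},
\begin{align}
g_\ell\Delta_k\leq e^{-\sigma_\ell T}M_k/16\leq M_{k+1}/16,\qquad Tg_\ell\bar w\leq M_{k+1}/16.
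\end{align}
This proves \eqref{eq:inv} for $k+1$ in both cases.

By \eqref{eq:offset}, an alarm can occur only if $D_k\geq\Delta_k/4$. Since $\|\zeta_i-y_i^\ell(\tau_k)\|\leq M_k$, any jump that is applied has norm at most
\begin{align}
g_\ell M_k=g_\ell Q_\ell\Delta_k\leq4g_\ell Q_\ell D_k. \label{eq:jumpsize}
\end{align}
The corrections are thus bounded by a multiple of the actual disagreement. In a synchronous run, induction gives $D_k=0$ and no alarm for every $k$ and $\ell$. Hence $e_i\equiv0$ and $u_i\equiv0$, which is (P2).

\textit{6) The estimate.} Below, $c_1,c_2,c_3$ are constants independent of $r$, $\bar w$, and the run. If block $\ell$ has had no alarm before $\tau_k$, then $y_i^\ell(\tau_k)-y_j^\ell(\tau_k)$ is the response of that block to the initial difference and to $w_i^\ell-w_j^\ell$. Otherwise, by \eqref{eq:reset}, it is the response to $w_i^\ell-w_j^\ell$ alone, starting from zero at the beginning of the last frame with an alarm. In both cases \eqref{eq:growth} gives
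\begin{align}
D_k\leq c_0(1+\tau_k)^{n+1}e^{a_\ell\tau_k}(\delta+\bar w).
\end{align}
On the other hand, \eqref{eq:inv} says that $D_k\leq re^{-\sigma_\ell\tau_k}+2Tg_\ell\bar w$. For nonnegative numbers, $\min\{X,Y+Z\}\leq X^\theta Y^{1-\theta}+Z$. Since $\theta a_\ell-(1-\theta)\sigma_\ell=-\varepsilon$, we obtain
\begin{align}
D_k\leq c_1r^{1-\theta}(\delta+\bar w)^\theta e^{-\varepsilon\tau_k/2}+2Tg_\ell\bar w. \label{eq:Dk}
\end{align}

Choose $\alpha\in(0,\varepsilon/2]$ such that $A_0+\alpha I$ is Hurwitz and $e^{\alpha h}(G+EF)$ is Schur. Let $\omega(t)$ be the expression in large parentheses in \eqref{eq:main}. Within frame $k$, differences in block $\ell\geq1$ are at most $g_\ell D_k+Tg_\ell\bar w$. Block $0$ of $y_i$ is stable and never jumps, and $\delta\leq r^{1-\theta}\delta^\theta$. Consequently
\begin{align}
\|y_i(t)-y_j(t)\|\leq c_2\,\omega(t).
\end{align}
The samples of $e_i$ obey a recursion with matrix $G+EF$, driven only by the jumps. By \eqref{eq:jumpsize} and \eqref{eq:Dk}, the jump at $\tau_{k+1}$ is bounded by a constant times $\omega(\tau_{k+1})$. Summing the resulting geometric series, and using \eqref{eq:control} between samples, gives $\|e_i(t)\|+\|u_i(t_\mu)\|\leq c_3\,\omega(t)$. Since $x_i=y_i-e_i$, the bound \eqref{eq:main} follows. $\bullet$

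\textit{Remark}. If all agents have the same rate $R$, then $C=\beta R$, and Theorems~\ref{th:nec} and~\ref{th:suf} place the threshold at $R=\Lambda/\beta$. By Lemma~\ref{lm:cuts} this never exceeds $\Lambda/2$. It equals $\Lambda/2$ for trees and directed rings, $\Lambda/3$ for undirected rings, and $\Lambda/N$ for complete graphs. For a $\kappa$-regular, $\kappa$-connected undirected graph it is $\Lambda/(\kappa+1)$. Neither the Laplacian eigenvalues nor the delay bound enter the threshold.

\textit{Remark}. Both theorems have time-triggered versions. Suppose that agent $j$ sends a packet of $m_j\geq1$ bits every $P_j$ samples. The number of available strings is then $2^{R_jT+O(1)}$ with $R_j=m_j/(P_jh)$. The floods can use one payload bit and rounds of $p+\max_jP_j$ periods, and the rest of the proofs is unchanged. As far as the threshold and the exponent are concerned, the advantage of event triggering is therefore the timing term in \eqref{eq:rate}.

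\textit{Remark}. The protocol runs on local information, but its design uses the graph. The labels are obtained by a counting argument, and no efficient encoder is claimed. The frame length and the constant $c$ may be very large near the threshold or for long delays. The theorems do not decide whether (P1) and (P2) can hold at $C=\Lambda$, or whether the exponent $1-\Lambda/C$ is attained.

\section{Example} \label{sec:six}
The example of \cite{Garcia15} has four agents on the undirected path $1$--$2$--$3$--$4$, sampling period $h=0.002$ seconds, and
\[
A=\begin{bmatrix}0.2&-0.8\\0.26&0.05\end{bmatrix},\qquad B=\begin{bmatrix}0.7\\-1.1\end{bmatrix}.
\]
The sampled pair is controllable. Both eigenvalues of $A$ have real part $0.125$, so $\Lambda=0.25/\ln2\approx0.361$ bits per second. Every boundary contains the two ends of an edge, and each such pair is itself a boundary. Therefore
\[
C=\min\{R_1+R_2,\ R_2+R_3,\ R_3+R_4\}.
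\]
For equal rates the threshold is about $0.180$ bits per second per agent, for any delay bound.

With packets of $8$ bits, periodic broadcasting reaches this threshold at a period of about $44$ seconds. By \eqref{eq:rate}, event-triggered broadcasting reaches it at a mean inter-event time between $141$ and $142$ seconds. These numbers mark the limit of feasibility; operating near them with the protocol of Section~\ref{sec:five} can produce very large transients. If instead each agent sends one such packet per second periodically, then $C=16$ and the supremal transient exponent is about $0.977$.

\section{Conclusions} \label{sec:seven}
A data-rate theorem was proved for deterministic noninvasive synchronization of identical linear agents that measure their own states and broadcast over a known strongly connected graph. The threshold is reached when the total rate heard across the weakest cut, in both directions together, equals the entropy of one agent. It is not affected by bounded delays of time-stamped packets or by a bounded mismatch between disturbances. Without such a mismatch, the excess rate determines the best power law between the initial and the peak disagreement. The threshold lies below the rates needed to keep accurate models of neighbors, and it is approached by testing agreement instead. Efficient encoders, randomized protocols, and graphs that only contain a spanning tree remain to be studied.

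\section*{Appendix}
\textit{Proof of Lemma \ref{lm:cuts}}. By strong connectivity, some edge leaves $U$ and some edge enters $U$. Their senders are distinct members of $\partial U$, so $\beta\geq2$.

Now let $\mathcal{G}$ be undirected. A cut consisting of one node of minimum degree has $d_{\min}+1$ boundary nodes. For the lower bound, if $\partial U=\mathcal{V}$ then $|\partial U|=N\geq\kappa+1$. Otherwise, replacing $U$ by its complement if necessary, assume that $U\setminus\partial U$ is nonempty. The set $U\cap\partial U$ separates $U\setminus\partial U$ from $\mathcal{V}\setminus U$, so it has at least $\kappa$ nodes. The boundary also has a node outside $U$. $\bullet$

\textit{Proof of Lemma \ref{lm:test}}. We use the following theorem of Lov\'asz, Saks, and Schrijver \cite{Lovasz89}. Let $1\leq\lambda<J$, and let $\Gamma$ be a $\lambda$-vertex-connected undirected graph with $J$ nodes. Then its nodes can be assigned vectors in $\mathbb{R}^{J-\lambda}$ so that distinct nonadjacent nodes have orthogonal vectors and any $J-\lambda$ of the vectors are linearly independent. The first two steps below follow \cite{Vrana17}.

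\textit{1) An auxiliary graph.} Choose an integer $\lambda>2/\eta$ and set $k_j=\lceil\lambda R_j/C\rceil+1$. Then
\begin{align}
\frac{k_j}{\lambda}<\frac{R_j}{C}+\eta,\qquad\sum_{j\in\partial U}k_j>\lambda\ \text{ for every cut } U. \label{eq:kj}
\end{align}
Let $\mathcal{I}$ be a set of $J=\sum_jk_j>\lambda$ indices, of which $k_j$ are owned by agent $j$. An index $e$ is \textit{visible} to the agents in the audience of its owner. Let $\mathcal{I}_i$ be the set of indices visible to agent $i$. Applying \eqref{eq:kj} to $U=\{i\}$ gives $|\mathcal{I}_i|\geq\lambda$.

Define a graph $\Gamma$ on $\mathcal{I}$ by joining two distinct indices when some agent sees both. We claim that $\Gamma$ is $\lambda$-connected. Suppose that deleting fewer than $\lambda$ indices leaves two nonempty groups with no edge between them. Let $U$ be the set of agents that see an index of the first group. The agents that see an index of the second group lie outside $U$, so $U$ is a cut. No remaining index is visible on both sides of this cut. All indices owned by $\partial U$ must therefore have been deleted, contrary to \eqref{eq:kj}.

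\textit{2) Integer vectors.} Put $d=J-\lambda$, and let $v_e\in\mathbb{R}^d$, $e\in\mathcal{I}$, be the vectors given by the cited theorem. We may take them to be rational. To see this, order the indices. Replace each $v_e$ in turn by a nearby rational vector, projected onto the orthogonal complement of the new vectors of its earlier non-neighbors.

Each index has at least $\lambda$ neighbors and hence at most $d-1$ non-neighbors. The original vectors of these non-neighbors are linearly independent. Near the original configuration, the projection is therefore continuous in these vectors, and it has rational entries when they are rational. It fixes $v_e$ at the original configuration. By induction the new vectors can be made arbitrarily close to the old ones. They satisfy the required orthogonality relations, and any $d$ of them remain independent. After scaling, we have $v_e\in\mathbb{Z}^d$.

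\textit{3) The code.} For a positive integer $s$, consider all families $z=(z_e)_{e\in\mathcal{I}}$ with $z_e\in\{0,\ldots,2^s-1\}^s$. There are $2^{Js^2}$ of them. Associate with each family the $d\times s$ matrix
\begin{align}
\Psi(z)=\sum_{e\in\mathcal{I}}v_ez_e^T
\end{align}
and the Gram matrix $(z_e^Tz_f)_{e,f\in\mathcal{I}}$. The first takes at most $(c_42^s)^{ds}$ values, where $c_4$ does not depend on $s$. The second takes at most $(s4^s)^{J^2}$ values. Hence there is a set $\mathcal{Z}$ of families with a common value $\Psi_0$ of $\Psi$, a common Gram matrix $(W_{ef})$, and
\begin{align}
\log|\mathcal{Z}|\geq Js^2-ds^2-c_5s=\lambda s^2-c_5s,
\end{align}
where $c_5$ does not depend on $s$.

Take the smallest $s$ for which $\lambda s^2-c_5s\geq\log S$. Then $s^2=(1+o(1))(\log S)/\lambda$ as $S\rightarrow\infty$. Identify $\{1,\ldots,S\}$ with a subset of $\mathcal{Z}$, and let $\phi_j(z)$ consist of the vectors $z_e$ whose indices are owned by $j$. This map takes at most $2^{k_js^2}$ values. By \eqref{eq:kj}, that is at most $S^{R_j/C+\eta}$ for large $S$.

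\textit{4) Correctness.} Suppose that agent $i$ holds $z^{(i)}\in\mathcal{Z}$ and that all comparisons in \eqref{eq:test} succeed. Let $z_e^*$ be the vector broadcast by the owner of $e$. Then
\begin{align}
z_e^*=z_e^{(i)}\quad\text{for all } i \text{ and all } e\in\mathcal{I}_i. \label{eq:local}
\end{align}
Expanding the Frobenius norm gives
\begin{align}
\|\Psi(z^*)-\Psi_0\|_F^2=\sum_{e,f}(v_e^Tv_f)\,(z_e^{*T}z_f^*)-2\sum_ev_e^T\Psi_0z_e^*+\|\Psi_0\|_F^2. \label{eq:expand}
\end{align}
Let $\Sigma=\sum_{e,f}(v_e^Tv_f)W_{ef}$. The last term of \eqref{eq:expand} equals $\Sigma$, because $\Psi_0=\Psi(z)$ for every $z\in\mathcal{Z}$.

If $v_e^Tv_f\neq0$, then some agent sees both $e$ and $f$, and \eqref{eq:local} gives $z_e^{*T}z_f^*=W_{ef}$. Thus the first sum also equals $\Sigma$. For the second sum, let $i$ be the owner of $e$ and substitute $\Psi_0=\Psi(z^{(i)})$ and $z_e^*=z_e^{(i)}$. This gives $v_e^T\Psi_0z_e^*=\sum_f(v_e^Tv_f)W_{ef}$, so the second sum equals $\Sigma$ as well. The right side of \eqref{eq:expand} is therefore zero.

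It follows that $\Psi(z^*)=\Psi(z^{(i)})$ for every $i$. By \eqref{eq:local},
\begin{align}
\sum_{e\notin\mathcal{I}_i}v_e\big(z_e^*-z_e^{(i)}\big)^T=0.
\end{align}
This sum involves at most $d$ of the vectors $v_e$, and these are linearly independent. Hence $z^{(i)}=z^*$ for every $i$, which proves \eqref{eq:test}. $\bullet$

\end{document}
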